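\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,tabularx}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\inn}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gw}{\mathrm w}
\newcommand{\HS}{\mathrm{HS}}

\title{\bf The Decisions of Trained Denoisers:\\ A Gaussian Korn Inequality and\\ the Error of Plug-and-Play Equilibria}
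\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoiser is trained on signals with added Gaussian noise. Plug-and-play (PnP) reconstruction evaluates it on quite
different inputs, and a trained network has in general no regularizer that would link the two. We show that a small denoising
error nevertheless forces accurate PnP equilibria if the denoiser is monotone. It need not have a symmetric Jacobian, be
nonexpansive, or be close to a Bayes denoiser. Let $t$ be the noise variance, and let $d$ bound the degrees of freedom of the
denoiser at the true signal in $\R^n$ and its mean-square error divided by $t$. Without observation, we prove a Korn inequality in
Gaussian space: after subtraction of a constant skew matrix, the denoiser solves a proximal problem on noisy copies of the signal up
to a mean gap $O(td\log n)$. With $m\gtrsim d\operatorname{polylog}n$ sub-Gaussian or sign-randomized Fourier-type measurements,
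an equilibrium with error $O(\sqrt{td})$ exists, and every equilibrium within distance $\sqrt{tm}/\operatorname{polylog}n$ of the
truth is as accurate. For Lipschitz denoisers the plain annealed iteration reaches this accuracy. With $m\gg d$ Gaussian
measurements the logarithms disappear, and the error of these equilibria is asymptotically at most the denoising error, with constant
one. The results tolerate eigenvalues of the symmetrized Jacobian down to $-m/n$, up to logarithmic factors, and this threshold is
sharp. Beyond it there is a nonexpansive gradient denoiser, with training loss exponentially close to the optimum, all of whose
equilibria are far from the truth for every prior weight.
\end{abstract}

\section{Introduction}\label{sec:intro}

Plug-and-play (PnP) methods \cite{Venkat} reconstruct a signal $x^*\in\R^n$ from data $y=Ax^*+v\in\R^m$ with the help of a
denoiser $D_t$ for Gaussian noise of variance $t$. The usual splitting schemes have the same fixed points, the solutions of
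\begin{equation}\label{eq:pnp}
 x=D_t\bigl(x+\gamma A^\top(y-Ax)\bigr),\qquad\text{equivalently}\qquad 0\in A^\top(Ax-y)+\tfrac t\gamma\,W_t(x).
\end{equation}
We call them \emph{equilibria}. Here $W_t=t^{-1}(D_t^{-1}-I)$, a possibly set-valued map, is the \emph{prior force} of Liang, Wen and Lu
\cite{LWL}, and $t/\gamma$ is the prior weight. For a Bayes denoiser $W_t$ is the gradient of an energy, and \cite{LWL} uses this
energy to describe which signal is chosen along $\ker A$. The Jacobian of a trained network is not symmetric \cite{RS}, so no such
energy exists. What remains true in that case is the first open problem of \cite{LWL}, where the symmetric part of the Jacobian is
named as a possible tool.

What one knows about a trained network is its denoising error, and the use of PnP rests on the belief that a good denoiser
gives a good reconstruction. Equation \eqref{eq:pnp} offers no obvious reason for this. On a training input the residual $z-D_t(z)$
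resembles white noise in $\R^n$. At an equilibrium it lies in the range of $A^\top$, and for accurate data it is much smaller. The
decision is thus made where the training loss does not look, a mismatch that has motivated the injection of noise into the
iteration \cite{Renaud}.

We identify the property that carries the denoising error over to the equilibria. It is \emph{monotonicity}, that is,
positive semidefiniteness of the symmetric part of the Jacobian. We say that $D_t$ has \emph{defect} $\kappa\in[0,1]$ if
\begin{equation}\label{eq:defect}
 \inn{D_t(z)-D_t(z')}{z-z'}\ge-\kappa\norm{z-z'}^2\qquad(z,z'\in\R^n).
\end{equation}
Defect zero means that $W_t+t^{-1}I$ is monotone. This is the form that weak convexity of the energy takes when the energy is
absent. Bayes denoisers have defect zero, so the constraint does not raise the optimal training loss.
Table~\ref{tab:classes} lists other examples.

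\begin{table}[ht]
\centering\small
\caption{Classes of denoisers and the defect they guarantee.}\label{tab:classes}
\begin{tabular}{@{}llll@{}}
\toprule
class & symmetric Jacobian & nonexpansive & defect\\
\midrule
Bayes denoisers \cite{Gribonval} & yes & not in general & $0$\\
learned proximal maps \cite{HLP,FBS} & yes & not in general & $0$\\
firmly nonexpansive networks \cite{PRTW} & not in general & yes & $0$\\
$\Lip(I-D_t)\le1$, as in \cite{Ryu} & not in general & not in general & $0$\\
$\Lip(I-D_t)\le1+\kappa$ & not in general & not in general & $\kappa$\\
$\Lip(D_t)\le1$ & not in general & yes & $1$\\
\bottomrule
\end{tabular}
\end{table}

The quality of the denoiser enters through one number. With $G\sim\mathcal N(0,I_n)$ and $\varepsilon=D_t(x^*+\sqrt t\,G)-x^*$, define
the \emph{risk}, the \emph{degrees of freedom} and the \emph{denoising dimension} at $x^*$ by
\begin{equation}\label{eq:dim}
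 r_t=\E\norm\varepsilon^2,\qquad \df_t=t^{-1/2}\,\E\inn G\varepsilon,\qquad
 d_t(x^*)=1+\frac{r_t}t+2\abs{\df_t}+\kappa n .
\end{equation}
If $\kappa=0$ and the scale of the residual has been fitted in training, the average of $d_t$ over the signals is at most one plus three
times the training loss divided by $t$ (Lemma~\ref{lem:dim}).

\subsection*{Main results}

Let $d$ be an upper bound for $d_t(x^*)$.

\emph{An energy up to a rotation.} A monotone map with zero divergence is a constant plus a skew matrix.
Theorem~\ref{thm:korn} is a stable form of this rigidity, with only logarithmic dependence on the dimension. After one skew matrix
has been subtracted, a monotone denoiser is approximately proximal on noisy copies of $x^*$, and most of its errors lie in a
set of effective dimension $O(d\log^2n)$. Monotonicity extends this description to inputs that do not occur in training
(Proposition~\ref{prop:set}).

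\emph{Equilibria.} Let $A$ be sub-Gaussian, or a subsampled cosine or Hadamard transform with random signs, with
$m\gtrsim d\operatorname{polylog}n$ rows. For $\gamma\ge2$ and all data errors of norm at most $\sqrt{td}$, there is an equilibrium within
$45\sqrt{td}$ of $x^*$. Any equilibrium that violates this bound is at distance at least of order
$\sqrt{tm}/\operatorname{polylog}n$ (Theorem~\ref{thm:equilibria}).

\emph{Selection under annealing.} Distant equilibria can exist, but annealing avoids them. For Lipschitz denoisers, the PnP
iteration with one step per noise level follows the denoising error down to the size of the data error
(Theorem~\ref{thm:anneal}).

\emph{The threshold for the defect.} The term $\kappa n$ in \eqref{eq:dim} is needed. For every random matrix with $n\ge80m$ there is a
nonexpansive gradient denoiser of defect $\kappa$, with training loss within $t\,\mathrm e^{-n/4}$ of the optimum, such that with
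probability $9/10$ all equilibria for all weights have error at least $\kappa n\sqrt{t/m}/72$ (Theorem~\ref{thm:failure}). So
nonexpansiveness and symmetry together cannot replace monotonicity.

\emph{The exact constant.} For $m\gg d$ Gaussian measurements with Gaussian noise, every equilibrium that is not distant is
asymptotically at least as accurate as the denoiser applied to a fully observed noisy signal. The noise variance of that signal
may be arbitrarily close to the variance of the measurement noise (Theorem~\ref{thm:sharp}).

\subsection*{Relation to existing work}

For convex regularizers, the relation between denoising risk and the number of Gaussian measurements was proposed in
\cite{DJM} and established in \cite{OH,ALMT}. The proofs work with the descent cone of the regularizer, which is not available here.
Approximate message passing with a general denoiser \cite{MMB,BMN} adds a correction that keeps the input of the denoiser
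asymptotically Gaussian. If that iteration converges, its limit solves \eqref{eq:pnp} for one particular weight. Its analysis
concerns the iterates, and does not constrain the other solutions of \eqref{eq:pnp} or the uncorrected iteration.

The recovery guarantees for PnP that we know make assumptions of another kind. They require a restricted eigenvalue condition on
the range of the denoiser \cite{LAWK}, a linear denoiser \cite{GAC}, or a Bayes denoiser, or an approximation of one, together with
injectivity of $A$ on a tangent cone of the convex hull of the support of the prior \cite{WFGH}. The error expansion of \cite{LWL}
requires a prior force that is $C^1$-close to a Bayes force, and its bias bounds require strong monotonicity of $W_t$ along
$\ker A$. Convergence of the iterations \cite{Ryu,PRTW,HLP} and stability of their limits \cite{EH} do not bound the distance to the
truth. The convergence analysis of annealed PnP in \cite{Hurault} leaves open which stationary point is selected. We know of no earlier
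bound on PnP equilibria in terms of the denoising error for a class of nonlinear denoisers without a regularizer.

Several ideas in the proofs come from elsewhere. Monotone fields are described through symmetric couplings in \cite{GG}. An
\emph{exact} splitting into a convex gradient and a skew matrix is false \cite{BW}. Korn inequalities for the Gaussian measure are
known in $L^2$ \cite{CDHMM}; ours bounds a transport functional instead. Its key step, Bernstein's inequality applied along the
Hermite semigroup, is taken from Pisier's logarithmic bound on the $K$-convexity constant \cite[Ch.~2]{Pisier}.
Proposition~\ref{prop:set} uses the inequality behind the Fitzpatrick function \cite{Fitzpatrick} and an extragradient step
\cite{Korpelevich}. Theorem~\ref{thm:sharp} uses a second, unobserved sample in the manner of \cite{VC}.

\subsection*{Organization}

Section~\ref{sec:setting} fixes the setting and states the known tools. Section~\ref{sec:structure} treats the denoiser alone.
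Section~\ref{sec:decisions} adds measurements and contains the counterexample. Section~\ref{sec:recovery} gives the exact
constant, and Section~\ref{sec:conclusion} lists what is left open. Two longer proofs are deferred to the appendices.

\section{Trained denoisers}\label{sec:setting}

\subsection{Setting and notation}

Throughout, $3\le m\le n$, and $D_t:\R^n\to\R^n$ is continuous, satisfies \eqref{eq:defect} and has finite risk at $x^*$. The
matrix $A$ is independent of $D_t$ and $x^*$. We write $\norm\cdot$ for the Euclidean and operator norms, and $\norm\cdot_\HS$ and
$\norm\cdot_1$ for the Hilbert--Schmidt and nuclear norms. The \emph{Gaussian width} of a set is $\gw(T)=\E\sup_{f\in T}\inn Gf$.
Constants $C,c>0$ may change from line to line.

A \emph{Gaussian coupling} is any pair $(G,G')$ of random vectors, each with law $\mathcal N(0,I_n)$. The pair need not be jointly
Gaussian. The singular value decomposition and the Cauchy--Schwarz inequality give, for every matrix $V$,
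\begin{equation}\label{eq:nuclear}
 \abs{\E\inn{G'}{VG}}\le\norm V_1 .
\end{equation}

We attach to the denoiser the monotone map
\begin{equation}\label{eq:H}
 H(g)=t^{-1/2}\bigl(D_t(x^*+\sqrt t\,g)-x^*\bigr)+\kappa g .
\end{equation}

\begin{lemma}[The denoising dimension]\label{lem:dim}
\leavevmode
\begin{enumerate}
\item[(i)] \emph{(Moments.)} If $d\ge d_t(x^*)$, then
 \[
  \E\norm{H(G)}^2\le d,\qquad 0\le\E\inn G{H(G)}\le d,\qquad \E\abs{\inn G{H(G)}}\le4d .
 \]
\item[(ii)] \emph{(Training loss.)} Let $X\sim\pi$ be independent of $G$, $Z=X+\sqrt t\,G$ and $\mathcal L=\E\norm{D_t(Z)-X}^2<\infty$. If no
 rescaled denoiser $I+s(D_t-I)$, $s\in\R$, has smaller loss, then $\E\,d_t(X)\le1+3\mathcal L/t+5\kappa n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\E\norm{H(G)}^2=r_t/t+2\kappa\df_t+\kappa^2n\le d$ and $\E\inn G{H(G)}=\df_t+\kappa n\le d$. The function
\[
 \varphi(g)=\E\inn{H(g)-H(G)}{g-G}=\inn g{H(g)}-\inn g{\E H(G)}+\E\inn G{H(G)}
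\]
is nonnegative, and $\E\varphi(G)=2\E\inn G{H(G)}$. Hence $\E\inn G{H(G)}\ge0$ and $\E\abs{\inn G{H(G)}}\le2d+\sqrt d+d$.

(ii) Stationarity at $s=1$ reads $\E\inn\varepsilon{\varepsilon-\sqrt t\,G}=0$, that is, $\E\df_t=\mathcal L/t$. By (i), $\df_t\ge-\kappa n$, so
$\abs{\df_t}\le\df_t+2\kappa n$.
\end{proof}

\noindent The hypothesis of (ii) holds for Bayes denoisers. It also holds for a residual network with a free linear output layer at any
stationary point of the population loss.

\subsection{Known tools}\label{sec:tools}

\begin{enumerate}
\item[(T1)] \emph{(Widths \cite{Vershynin}.)} For subsets of the unit ball, $\gw(T)$ exceeds the median of $\sup_{f\in T}\inn Gf$ by at
 most $1$, and the closed convex hull of $T_1\cup\dots\cup T_N$ has width at most $\max_j\gw(T_j)+\sqrt{2\log N}$. Both facts follow
 from Gaussian concentration. By Sudakov's inequality, every bounded set $T$ has a $\beta$-net with at most $\exp(C\gw(T)^2/\beta^2)$ points.
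\item[(T2)] \emph{(Bernstein's inequality.)} A polynomial $p$ of degree at most $N$ satisfies $\abs{p'(0)}\le2N\max_{\abs s\le1/2}\abs{p(s)}$.
\item[(T3)] \emph{(Kantorovich duality \cite[Thms.~1.3, 2.9]{Villani}.)} Let $F(G)$ be square integrable, and let
 $\E\inn{G'}{F(G)}\le\Omega$ for every Gaussian coupling. Then there is a lower semicontinuous convex function $\Psi$, with conjugate
 $\Psi^*$, such that $\E\Psi(G)=0$ and $\E\Psi^*(F(G))\le\Omega$. Note that $\Psi^*(f)\ge\E[\inn Gf-\Psi(G)]=0$ for all $f$.
\item[(T4)] \emph{(Leray--Schauder principle.)} Let $\Phi$ map a closed ball about $0$ continuously into $\R^n$. If no boundary point
 satisfies $e=\tau\Phi(e)$ with $\tau\in[0,1]$, then $\Phi$ has a fixed point.
\end{enumerate}

\section{The denoiser without observation: an energy up to a rotation}\label{sec:structure}

\subsection{A Gaussian Korn inequality}

If $H$ is the gradient of a convex function, then $\E\inn{G'}{H(G)}\le\E\inn G{H(G)}$ for every Gaussian coupling. A monotone map
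gives only the symmetrized inequality
\begin{equation}\label{eq:sym}
 \E\inn{G'}{H(G)}+\E\inn G{H(G')}\le2\,\E\inn G{H(G)} ,
\end{equation}
in which the two terms on the left may be large and cancel. The next theorem shows that, up to a logarithm, a constant skew matrix
is the only source of such cancellation.

\begin{theorem}[Korn inequality for monotone maps]\label{thm:korn}
Let $H:\R^n\to\R^n$ be continuous and monotone, with $\E\norm{H(G)}^2\le d$ and $\E\inn G{H(G)}\le d$, where $0<d\le n$. Let $B_0$ be
the skew part of $J=\E[H(G)G^\top]$. Then $\norm{B_0}_\HS^2\le d$, and the following hold.
\begin{enumerate}
\item[(i)] \emph{(Couplings.)} For every Gaussian coupling,
 \begin{equation}\label{eq:korn}
  \E\inn{G'}{H(G)-B_0G}\le9\,d\log(\mathrm en/d).
 \end{equation}
\item[(ii)] \emph{(Energy.)} There is a $1$-weakly convex function $R$ such that $u=H(G)-B_0G$ minimizes
 $R(u)+\frac12\norm{u-G}^2$ up to a gap whose expectation is at most $9\,d\log(\mathrm en/d)$.
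\end{enumerate}
\end{theorem}
\begin{proof}
Expand $H=\sum_{j\ge0}H_j$ in Hermite polynomials, with $H_j$ of degree $j$. Then $H_1(g)=Jg$, so
$\norm{B_0}_\HS^2\le\norm J_\HS^2\le d$. Write $J=S+B_0$ with $S$ symmetric. For a unit vector $b$, monotonicity applied to $G$ and its
reflection $G-2\inn bGb$ gives $4\inn b{Jb}\ge0$ in expectation. Hence $S\succeq0$ and $\norm S_1=\Tr J\le d$.

\emph{The even part.} Let $H_{\rm ev}$ and $H_{\rm od}$ be the even and odd parts of $H$. Apply \eqref{eq:sym} to $(\omega G,G')$, where
$\omega$ is an independent uniform sign. The second term vanishes, and we obtain $\E\inn{G'}{H_{\rm ev}(G)}\le2d$.

\emph{The odd part.} The map $H_{\rm od}(g)=\frac12(H(g)-H(-g))$ is monotone, and $\E\inn G{H_{\rm od}(G)}\le d$. Let $G''$ be standard
Gaussian and independent of $(G,G')$. For $s\in[-1,1]$ put $G_s=sG'+\sqrt{1-s^2}\,G''$ and
\[
 p(s)=\E\inn{G_s}{H_{\rm od}(G)}+\E\inn G{H_{\rm od}(G_s)} .
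\]
Mehler's formula $\E[H_j(G_s)\mid G,G']=s^jH_j(G')$ gives
\[
 p(s)=s\,\E\inn{G'}{H_{\rm od}(G)}+\sum_{j\text{ odd}}c_js^j,\qquad c_j=\E\inn G{H_j(G')},\qquad\abs{c_j}\le\sqrt{nd}.
\]
By \eqref{eq:sym}, $p\le2d$. Since $p$ is odd, $\abs p\le2d$ on $[-1,1]$. Let $N=1+\lfloor\frac12\log_2(n/d)\rfloor$. For $\abs s\le\frac12$ the
terms of degree above $N$ sum to at most $2^{-N}\sqrt{nd}\le d$ in absolute value. The Taylor polynomial of degree $N$ is therefore
bounded by $3d$ there, and (T2) gives $p'(0)\le6Nd$. On the other hand $c_1=\E\inn{G'}{(S-B_0)G}$, so
\[
 p'(0)=\E\inn{G'}{H_{\rm od}(G)-B_0G}+\E\inn{G'}{SG}.
\]
The last term is at least $-d$ by \eqref{eq:nuclear}. Adding the even part bounds the left side of \eqref{eq:korn} by
$(6N+3)d\le(9+3\log_2(n/d))\,d$. This proves (i).

For (ii), apply (T3) to $F=H-B_0$ and put $R=\Psi^*-\frac12\norm\cdot^2$. The gap equals $\Psi(G)+\Psi^*(F(G))-\inn G{F(G)}$, and
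$\E\inn G{F(G)}=\Tr S\ge0$.
\end{proof}

For Lipschitz $H$, the number $\E\inn G{H(G)}$ is the mean nuclear norm of the symmetrized Jacobian, which explains the name of the
inequality. The Cauchy--Schwarz inequality alone gives a bound of order $\sqrt{nd}$ in \eqref{eq:korn}. That order is attained if $B_0$ is
omitted or if monotonicity is dropped. To see this, take $H(g)=\sqrt{d/n}\,Og$ and $G'=OG$, with $O$ orthogonal and either skew, or
symmetric with trace zero.

\subsection{From training inputs to all inputs}

Theorem~\ref{thm:korn} describes the denoiser on Gaussian inputs. We now compare an arbitrary input with all typical Gaussian inputs
at once. For a set $T$ we write $h_T(z)=\sup_{f\in T}\inn zf$.

\begin{proposition}[The error set]\label{prop:set}
Let $d_t(x^*)\le d\le n$, $\rho=\sqrt{td}$ and $0<\eta\le1$. There are a skew matrix $B$ and a symmetric compact convex subset $T$ of the
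unit ball, with
\[
 \norm B\le\eta,\qquad\norm B_\HS^2\le d,\qquad\gw(T)\le C\sqrt d\,\bigl(\log(\mathrm en/d)+\eta^{-1}\bigr)
\]
for a universal $C$, that have the following properties. Put $M=B-\kappa I$ and
\[
 F(z)=D_t(x^*+z)-x^*-Mz,\qquad Q(z)=\rho^{-1}\inn z{F(z)}+64\rho+8h_T(z).
\]
\begin{enumerate}
\item[(i)] For every $z\in\R^n$, $Q(z)\ge0$ and $F(z)\in\max\{\norm{F(z)},Q(z)\}\,T$.
\item[(ii)] If $D_t$ is $L$-Lipschitz and $h_T(z)\le\rho/2$, then $F(z)\in90(L+2)\rho\,T$.
\end{enumerate}
Both statements persist if $T$ is replaced by a larger symmetric compact convex subset of the unit ball.
\end{proposition}
\begin{proof}
(i) By rescaling, assume $t=1$. Let $H$ be the map \eqref{eq:H} and $B_0$ the matrix of Theorem~\ref{thm:korn}. Let $B$ be the product of
$B_0$ with the spectral projector of $-B_0^2$ onto $[0,\eta^2]$. It is skew, satisfies the two norm bounds, and
$\norm{B_0-B}_1\le d/\eta$. The map $F=H-B$ is monotone. By \eqref{eq:korn} and \eqref{eq:nuclear}, (T3) applies to $F$ with
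$\Omega=9d\log(\mathrm en/d)+d/\eta$.

Lemma~\ref{lem:dim} gives $\E\norm{F(G)}^2\le4d$ and $\E\abs{\inn G{F(G)}}\le4d$. By Markov's inequality each of the conditions
\[
 \norm{F(g)}\le8\sqrt d,\qquad\inn g{F(g)}\le64d,\qquad\Psi^*(F(g))\le16\Omega
\]
fails on a set of Gaussian measure at most $1/16$. Let $\mathcal G$ be the set of $g$ such that both $g$ and $-g$ satisfy all three. It is
symmetric and has measure at least $5/8$. Define
\[
 T_1=\frac{F(\mathcal G)}{8\sqrt d},\qquad T_2=\Bigl\{f:\ \norm f\le1,\ \sup_{g\in\mathcal G}\inn gf\le\sqrt d\Bigr\},
\]
and let $T$ be the closed convex hull of $T_1\cup(-T_1)\cup T_2$. The inequality $\inn Gf\le\Psi(G)+\Psi^*(f)$ gives
$\gw(T_1)\le2\Omega/\sqrt d$. Since $h_{T_2}\le\sqrt d$ on $\mathcal G$, (T1) gives $\gw(T_2)\le\sqrt d+1$ and then the bound on $\gw(T)$.

For any $z$ and any $g\in\mathcal G$, monotonicity of $F$ yields
\[
 \inn g{F(z)}\le\inn z{F(z)}+\inn g{F(g)}-\inn z{F(g)}\le\sqrt d\,Q(z).
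\]
As $\mathcal G$ is symmetric, $Q(z)\ge0$. The same inequality shows that $F(z)\in\max\{\norm{F(z)},Q(z)\}\,T_2$.

(ii) Rescale so that $\rho=1$. The map $F$ is $\Lambda$-Lipschitz with $\Lambda=L+2$. Put $f=F(z)$, $z'=z-f/(2\Lambda)$ and $f'=F(z')$. Then
$\norm{f'-f}\le\frac12\norm f$, so $\inn f{f'}\ge\frac12\norm f^2$. Also $h_T(z')\le\frac12+\frac14\norm f$, and (i) gives
$\inn z{f'}\le\frac12\bigl(\frac32\norm f+Q(z')\bigr)$. Inserting these bounds into the definition of $Q(z')$, we find
\[
 0\le\tfrac12Q(z')\le\tfrac{11}4\norm f+68-\frac{\norm f^2}{4\Lambda}.
\]
Since $\Lambda\ge2$, this forces $\norm f\le20\Lambda$. Finally $Q(z)\le\frac12(\norm f+Q(z))+68$, so $Q(z)\le20\Lambda+136\le90\Lambda$, and (i)
gives the claim. Enlarging $T$ increases $h_T$ and $Q$, which only weakens (i) and (ii).
\end{proof}

Part (ii) turns an average over Gaussian noise into a guarantee for \emph{every} perturbation that correlates weakly with $T$. Such a
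perturbation may have a large norm, and it may depend on earlier outputs of the denoiser. The inputs that occur in PnP are of this
kind.

\section{Decisions under random measurements}\label{sec:decisions}

\subsection{Measurement ensembles}

\begin{assumption}\label{ass:A}
The matrix $A$ belongs to one of the following ensembles, with a constant $K$.
\begin{enumerate}
\item[(a)] \emph{(Sub-Gaussian.)} The rows of $\sqrt m\,A$ are independent, centered and isotropic, with sub-Gaussian norm at most $K$.
 We put $\ell_n=\log^2n$.
\item[(b)] \emph{(Fourier type.)} The rows of $A$ are drawn independently and uniformly from the rows of $\sqrt{n/m}\;U\diag(\omega)$. Here
 $U$ is orthogonal, $\max_{i,j}\abs{U_{ij}}\le K/\sqrt n$, and $\omega$ is a vector of independent uniform signs. We put $\ell_n=\log^8n$.
\end{enumerate}
\end{assumption}

\noindent In both cases $\E A^\top A=I$. We work with $\gamma$ of order one, which is roughly $n/m$ times the step $\norm A^{-2}$ customary in
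convergence proofs. Only the following deterministic property of $A$ is used.

\begin{definition}
For $0<\theta\le1$, the matrix $A$ is \emph{$\theta$-adapted} to $(T,M)$ if
\[
 \abs{\inn{Af}{Af'}-\inn f{f'}}\le\theta\quad(f,f'\in T),\qquad \norm M,\ \norm{AM},\ \norm{MA^\top},\ \norm{AMA^\top}\le\theta .
\]
\end{definition}

\noindent If $T$ lies in the unit ball, this implies $\norm{Af}\le2$ on $T$. Hence, for $z=e+A^\top\lambda$,
\begin{equation}\label{eq:adapted}
 h_T(z)\le\norm e+2\norm\lambda,\qquad\max\{\norm{Mz},\norm{AMz}\}\le\theta\,(\norm e+\norm\lambda).
\end{equation}

\begin{lemma}[Random matrices are adapted]\label{lem:adapted}
For each $\theta\in(0,1]$ there are $\eta\in(0,1]$ and $C\ge1$, depending only on $\theta$ and $K$, with the following property. Take at most
$n$ pairs $(T_j,M_j)$ from Proposition~\ref{prop:set}, with this $\eta$ and with dimensions at most $d$. Let $\norm{f_0}\le1$, and let $T$ be
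the convex hull of $\pm f_0$ and the $T_j$. Under Assumption~\ref{ass:A}, if $m\ge Cd\,\ell_n$, then with probability at least $1-1/n$ the matrix
$A$ is $\theta$-adapted to every $(T,M_j)$.
\end{lemma}

\noindent The proof, in Appendix~\ref{app:adapted}, combines known embedding theorems with a decoupling argument for the skew part.

\subsection{Equilibria}

\begin{theorem}[The denoising error controls the equilibria]\label{thm:equilibria}
Let $\gamma\ge2$ and let Assumption~\ref{ass:A} hold. There is a constant $C=C(\gamma,K)$ such that the following is true. Let $d\ge d_t(x^*)$ and
$m\ge Cd\,\ell_n$, and put
\[
 \rho=\sqrt{td},\qquad\bar\rho=\sqrt{tm/(C\ell_n)} .
\]
With probability at least $1-1/n$, simultaneously for all data errors with $\norm v\le\rho$:
\begin{enumerate}
\item[(i)] \emph{(Existence.)} There is an equilibrium with $\norm{x-x^*}\le45\rho$.
\item[(ii)] \emph{(Gap.)} There is no equilibrium with $45\rho<\norm{x-x^*}\le45\bar\rho$.
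\item[(iii)] \emph{(Global case.)} If $D_t$ is firmly nonexpansive, every equilibrium satisfies $\norm{x-x^*}\le45\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: one scale.} Rescale so that $\rho=1$. Let $A$ be $\theta$-adapted to a pair $(T,M)$ from Proposition~\ref{prop:set}, where
$\theta\le1/(4\gamma)$ will be chosen in terms of $\gamma$. Suppose that $\tau\in[0,1]$, $\norm e\le90$ and
\begin{equation}\label{eq:homotopy}
 e=\tau\bigl(D_t(x^*+z)-x^*\bigr),\qquad z=e+A^\top\lambda,\qquad\lambda=\gamma(v-Ae).
\end{equation}
For $\tau=1$ this says that $x^*+e$ is an equilibrium. We claim that $\norm e<45$.

Write $k=\norm e$ and $a=\norm{Ae}$, so that $\norm\lambda\le\gamma(1+a)$ and $\inn ze\le k^2+\gamma a-\gamma a^2$. Split $e=f+u$ with $f=\tau F(z)$
and $u=\tau Mz$. By \eqref{eq:adapted}, $\abs{\inn zu}\le k\norm u+\norm\lambda\norm{Au}\le\theta(k+\norm\lambda)^2$.
Proposition~\ref{prop:set}(i) and \eqref{eq:adapted} now give
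\begin{equation}\label{eq:energy}
 0\le\tau Q(z)\le k^2-\gamma a^2+17\gamma a+8k+16\gamma+64+\theta(k+\gamma+\gamma a)^2 .
\end{equation}
The coefficient of $a^2$ is at most $-3\gamma/4$. Therefore $a$, $\norm\lambda$, $\tau Q(z)$ and $\norm f$ are bounded by a constant $C_\gamma$ that
depends only on $\gamma$. It follows that $f\in C_\gamma T$ and $\norm u,\norm{Au}\le C_\gamma\theta$. Since $A$ is adapted,
$\abs{a^2-k^2}\le C_\gamma\theta$ with a larger $C_\gamma$. For small $\theta$ we may thus replace $a$ by $k$ in \eqref{eq:energy} and drop the last term,
at a total cost of at most $1$:
\[
 (\gamma-1)k^2\le(17\gamma+8)k+16\gamma+65 .
\]
As $\gamma\ge2$, this implies $k^2\le42k+97$, so $k<45$.

\emph{Step 2: all scales.} Let $N$ be the largest integer with $m\ge C4^Nd\,\ell_n$, where $C$ is the constant of Lemma~\ref{lem:adapted} for the
$\theta$ of Step 1. Apply that lemma to the pairs belonging to the dimensions $4^jd$, $0\le j\le N$. Since $\norm v\le2^j\rho$, Step 1 shows that
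\eqref{eq:homotopy} has no solution with $45\cdot2^j\rho\le\norm e\le90\cdot2^j\rho$. These intervals cover $[45\rho,45\bar\rho]$ because
$2^{N+1}\rho>\bar\rho$. This proves (ii), and (T4) on the ball of radius $45\rho$ proves (i).

In case (iii), $W_t$ is maximally monotone, and so is the operator in \eqref{eq:pnp}. Its zero set is therefore convex \cite{BC}. This set
meets the ball of radius $45\rho$ about $x^*$ and misses its boundary, so it lies inside the ball.
\end{proof}

No prior appears in the theorem, and no Lipschitz bound on $D_t$ is needed. A larger data error is handled by increasing $d$: if
$d=d_t(x^*)+\delta^2/t$ and $\norm v\le\delta$, the squared error is $O(t\,d_t(x^*)+\delta^2)$. The order $m\gtrsim d$ is necessary, since the
projector onto a subspace of dimension above $m$ that contains $x^*$ has an unbounded set of equilibria for exact data. Some upper radius in (ii) is
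necessary too. A radial monotone map can equal $x^*$ on a large ball and the identity outside a larger one, and then all remote solutions of
$Ax=y$ are equilibria.

\subsection{Selection under annealing}

The gap in Theorem~\ref{thm:equilibria} suggests lowering the noise level gradually. We consider the annealed PnP iteration with unit step,
\begin{equation}\label{eq:anneal}
 x_j=D_{t_j}\bigl(x_{j-1}+A^\top(y-Ax_{j-1})\bigr),\qquad j=1,\dots,N .
\end{equation}
The same matrix is used at each step, and neither noise nor a correction term is added.

\begin{theorem}[Annealing follows the denoising error]\label{thm:anneal}
Let Assumption~\ref{ass:A} hold, let $N\le n$, and let $D_{t_1},\dots,D_{t_N}$ be $L$-Lipschitz. Choose $d_j\ge d_{t_j}(x^*)$ and put
$\rho_j=\sqrt{t_jd_j}$. Let $x_0$ be deterministic, and suppose that $\norm{x_0-x^*}\le\rho_0$ for some $\rho_0>0$ and that $\rho_j\ge\rho_{j-1}/2$ for
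$1\le j\le N$. If $m\ge C(L,K)\,\ell_n\max_jd_j$, then with probability at least $1-1/n$, for all $v$ with $\norm v\le\frac18\min_{j\ge1}\rho_j$,
\[
 \norm{x_j-x^*}\le91(L+2)\,\rho_j\qquad(1\le j\le N).
\]
\end{theorem}
\begin{proof}
Put $\Lambda=L+2$ and $\theta=10^{-5}/\Lambda$. Let $T_j$, $M_j$ and $F_j$ be given by Proposition~\ref{prop:set} at level $j$, and apply
Lemma~\ref{lem:adapted} with $f_0=(x_0-x^*)/\rho_0$. We show by induction that $e_j=x_j-x^*$ can be written as
\[
 e_j=f+u,\qquad f\in90\Lambda\rho_jT,\qquad\max\{\norm u,\norm{Au}\}\le\rho_j/48 .
\]
For $j=0$ take $u=0$. The input of the denoiser at step $j$ is $x^*+z$ with $z=(I-A^\top A)e_{j-1}+A^\top v$. The decomposition of $e_{j-1}$ gives
\[
 h_T(z)\le90\Lambda\theta\rho_{j-1}+\tfrac3{48}\rho_{j-1}+2\norm v\le\bigl(180\Lambda\theta+\tfrac18+\tfrac14\bigr)\rho_j\le\tfrac12\rho_j .
\]
Hence $F_j(z)\in90\Lambda\rho_jT$ by Proposition~\ref{prop:set}(ii). Moreover $\norm{e_{j-1}}+\norm{v-Ae_{j-1}}\le541\Lambda\rho_j$. By \eqref{eq:adapted}, both
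$\norm{M_jz}$ and $\norm{AM_jz}$ are at most $541\Lambda\theta\rho_j\le\rho_j/48$. Since $e_j=F_j(z)+M_jz$, the induction is complete.
\end{proof}

If the denoising dimension stays below $d$, the variance may be divided by four at each step. The error bound then halves with each
evaluation of the denoiser, until it is of the order of $\norm v$. The denoisers at different levels need not come from a common prior.

\subsection{An extreme example: a nearly optimal denoiser that always fails}

We now show that a defect much larger than $m/n$ destroys the link between denoising and reconstruction.

\begin{theorem}[Monotonicity cannot be dropped]\label{thm:failure}
Let $0<\kappa\le1$, $t>0$ and $n\ge80m$, and let $A$ be a random $m\times n$ matrix with an arbitrary law. There are a Gaussian prior $\pi$ and a
denoiser $D_t$ with the following properties.
\begin{enumerate}
\item[(i)] $D_t$ is a nonexpansive gradient field with defect $\kappa$. Its training loss exceeds that of the Bayes denoiser, which is less
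 than $t$, by at most $t\,\mathrm e^{-n/4}$.
\item[(ii)] Let $x^*\sim\pi$ and $y=Ax^*$. With probability at least $9/10$, for every $\gamma>0$ equilibria exist, and all of them satisfy
 \[
  \norm{x-x^*}\ge\frac{\kappa n}{72}\sqrt{\frac tm}.
 \]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $t=1$, and let $P$ be the orthogonal projector onto the range of $A^\top$. Since $\Tr P\le m$, some coordinate vector $b$ satisfies
$\E\norm{Pb}^2\le m/n$. Write vectors as $z=z_1b+z'$ with $z'\perp b$. For a large $s$, let $\pi=\mathcal N(0,s^2bb^\top)$ and
\[
 D_t(z)=\frac{s^2}{1+s^2}\,z_1b+\varphi(\norm{z'})\frac{z'}{\norm{z'}},\qquad
 \varphi(r)=\min\bigl\{r,\ \kappa(\tfrac12\sqrt n-r)_+\bigr\}.
\]
The first term is the Bayes denoiser. We have $\varphi(r)=r$ exactly for $r\le r_0$, where $r_0=\kappa\sqrt n/(2+2\kappa)\ge\kappa\sqrt n/4$.

(i) The map is a Lipschitz gradient field. The eigenvalues of its Jacobian are $s^2/(1+s^2)$, $\varphi'(r)$ and $\varphi(r)/r$, and all lie in
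$[-\kappa,1]$. The excess loss is $\E\varphi(\chi_{n-1})^2\le\frac n{16}\mathbb P(\chi^2_{n-1}\le n/4)$. Chernoff's bound estimates the probability by
$\mathrm e^{3n/8}2^{1-n}$, so the excess is at most $\mathrm e^{-n/4}$.

(ii) If $z-D_t(z)+\gamma A^\top(AD_t(z)-y)=0$, then $D_t(z)$ is an equilibrium. The left side is a bounded continuous perturbation of a linear
map with determinant $(1+\gamma s^2\norm{Ab}^2)/(1+s^2)>0$. It has a zero by Brouwer's theorem.

Put $\vartheta=\norm{Pb}$, $\bar\vartheta=\sqrt{20m/n}\le\frac12$ and $\Delta=r_0/(4\bar\vartheta)\ge\kappa n/(72\sqrt m)$. Write $x^*=\mu b$. For $A\neq0$, let $\chi$ be the ratio of the
largest to the smallest nonzero singular value of $A$. Consider the event
\[
 \vartheta\le\bar\vartheta,\qquad\abs\mu\ge\Delta,\qquad\text{and either }\vartheta=0\text{ or }\frac{2\abs\mu\chi}{s^2\vartheta}\le\frac{r_0}2 .
\]
The first condition has probability at least $19/20$, and the probability of the other two tends to one as $s\to\infty$. Fix $s$ so that the
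event has probability at least $9/10$.

On this event, suppose that $x^*+e$ is an equilibrium with $\norm e<\Delta$. Let $q=-\gamma A^\top Ae$, so that the input of the denoiser is
$z=x^*+e+q$. The first coordinate gives $q_1=(\mu+e_1)/s^2$, hence $0<\abs{q_1}\le2\abs\mu/s^2$. Since $q=Pq$, we have $\abs{q_1}\le\vartheta\norm q$.
Therefore $\vartheta>0$ and
\begin{equation}\label{eq:qprime}
 \norm{q'}\ge\frac{\sqrt3\,\abs{q_1}}{2\vartheta}>0 .
\end{equation}
Both $e'$ and $q'$ are nonnegative multiples of $z'$, so $\inn qe=q_1e_1+\norm{q'}\norm{e'}$. Also
$-\inn qe=\gamma\norm{Ae}^2\ge\norm q\norm{Pe}/\chi>0$. Together these give
\begin{equation}\label{eq:balance}
 \abs{q_1}\abs{e_1}\ge\norm{q'}\bigl(\norm{e'}+\norm{Pe}/\chi\bigr)>0 .
\end{equation}
Because $\vartheta\abs{e_1}\le\norm{Pe}+\norm{e'}$, it follows that $\norm{q'}\le\abs{q_1}\chi/\vartheta\le r_0/2$. But $q'\neq0$ requires $\norm{z'}>r_0$, so
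$\norm{e'}\ge r_0/2$. Now \eqref{eq:qprime} and \eqref{eq:balance} yield $\abs{e_1}\ge\sqrt3\,r_0/(4\vartheta)>\Delta$, a contradiction.
\end{proof}

In this example $\E\,d_t(x^*)=\kappa n+O(1)$. When $\kappa n\gg m$, the lower bound exceeds $\sqrt{t\kappa n}$ by a factor of order
$\sqrt{\kappa n/m}$, and the conclusion of Theorem~\ref{thm:equilibria}(i) fails for every weight. The requirement $\kappa\lesssim m/(n\ell_n)$
contained in that theorem is thus optimal up to the factor $\ell_n$. The cause is a change of the Bayes denoiser on inputs with too little noise.
Training almost never produces such inputs, and here PnP uses them at any accurate candidate.

\section{Recovery with the exact constant}\label{sec:recovery}

For Gaussian matrices we can compare the reconstruction with the denoiser directly. We consider a sequence of problems with
$m\to\infty$, along which everything except $\gamma$ may vary. The symbols $O_P$ and $o_P$ denote orders in probability.

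\begin{theorem}[Reconstruction is as accurate as denoising]\label{thm:sharp}
Fix $\gamma>1$. Let $A$ have independent $\mathcal N(0,1/m)$ entries, let $v\sim\mathcal N(0,\sigma^2I_m)$, and let $x^*$ be deterministic or random,
with $A$, $v$ and $x^*$ independent. Use the noise level $t=\gamma^2\sigma^2$. Suppose that
\[
 d\ge\E\,d_t(x^*),\qquad d\to\infty,\qquad d/m\to0,
\]
and let $\bar\rho$ be any radius with $\sqrt{td}=o(\bar\rho)$ and $\bar\rho=o(\sqrt{tm})$. Let
\[
 \varepsilon_0=D_t(x^*+\sqrt t\,G_0)-x^*,\qquad G_0=\sqrt m\,A^\top v/\norm v\sim\mathcal N(0,I_n).
\]
Then, with probability tending to one, there is an equilibrium within distance $\bar\rho$ of $x^*$. Uniformly over all such equilibria,
\[
 \norm{x-x^*}\le\norm{\varepsilon_0}+o_P\bigl(\sqrt{td}\bigr).
\]
\end{theorem}

\noindent The vector $G_0$ is independent of $x^*$, so $\E\norm{\varepsilon_0}^2$ is the training loss $\mathcal L$ when $x^*$ is drawn from the training
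distribution. Suppose that the denoiser is monotone, that it satisfies the hypothesis of Lemma~\ref{lem:dim}(ii), and that $\mathcal L/t\to\infty$. The theorem
then says that $m\gg\mathcal L/t$ measurements give a reconstruction error no larger than the denoising error, up to $o_P(\sqrt{\mathcal L})$. As
$\gamma\downarrow1$, the noise level and the prior weight both tend to $\sigma^2$. The constant one cannot be lowered, as a constant denoiser shows.

The proof, in Appendix~\ref{app:sharp}, does not use Theorem~\ref{thm:korn} and so avoids its logarithm. It doubles the number of rows and
shows that the measured errors of all candidate equilibria form a set of small width. Such a set cannot distinguish the observed half of the rows
from the unobserved half.

\section{Conclusions and open problems}\label{sec:conclusion}

Under random measurements, a denoiser does not need an energy for its PnP equilibria to be accurate. Monotonicity is enough. It
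confines the rotational part of the denoiser to one linear term, which the measurements barely see, and it carries the denoising error over to
the inputs used in reconstruction. A Lipschitz bound on the denoiser does neither. For the design of networks this favors constraints on the
residual, or on the symmetric part of the Jacobian, over constraints on the norm of the Jacobian.

The following questions are not settled here.
\begin{enumerate}
\item \emph{Deterministic and coherent measurements.} Our matrices are random and independent of the denoiser and of the truth. Pixel masks,
 blur, and Fourier sampling without random signs are not covered.
\item \emph{The logarithm.} We do not know whether \eqref{eq:korn} holds with $Cd$ on the right. We have not tried to optimize $\ell_n$.
\item \emph{Uniqueness and convergence.} The theorems locate equilibria and iterates up to the denoising error. They do not show that the
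 accurate equilibrium is unique, or that \eqref{eq:anneal} converges to a point.
\item \emph{The hard constraint.} The number of measurements in Theorem~\ref{thm:equilibria} depends on $\gamma$, so the limit of vanishing prior
 weight at a fixed noise level is not included.
\item \emph{Unconstrained networks.} The defect is a worst-case quantity. It would be useful to replace $\kappa n$ by an average of the negative
 eigenvalues of the symmetrized Jacobian that can be estimated for a given network.
\end{enumerate}

\appendix

\section{Proof of Lemma~\ref{lem:adapted}}\label{app:adapted}

We call an event \emph{likely} if it fails with probability $O(n^{-10})$. Since $n\ge m\ge C$, we may assume that $n$ is large. The constants
$C_1$ and $C_2$ below depend only on $K$. We fix $\eta$ at the end of Step 2, and choose $C$ afterwards.

We use the following embedding theorems. Let $S$ be a symmetric subset of the unit ball with $\gw(S)\le\Omega$, where $\Omega\ge1$. Then the event
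\begin{equation}\label{eq:embed}
 \sup_{f\in S}\bigl\lvert\norm{Af}^2-\norm f^2\bigr\rvert\le\theta/2
\end{equation}
is likely if $m\ge C_1\theta^{-2}(\Omega^2+\log n)$ in case (a) \cite{LMPV}, and if $m\ge C_1\theta^{-2}\Omega^2\log^6n$ in case (b) \cite[Thm.~3.3]{ORS}.

\emph{Step 1: the embedding and the one-sided norms.} By (T1), $\gw(T)\le C_1\sqrt d\,(\log n+\eta^{-1})$. So \eqref{eq:embed} holds for $S=T$. Applying it
to $(f\pm f')/2$ gives the first condition of adaptedness.

Fix one matrix $M_j=B-\kappa I$. The image of the unit ball under $B/\eta$ lies in the unit ball and has width at most $\sqrt d/\eta$. By
\eqref{eq:embed}, it is likely that $\norm{AB}=\norm{BA^\top}\le2\eta$. It is also likely that $\norm A^2\le C_1(n/m)\log n$. In case (a) this is the standard
norm bound \cite{Vershynin}. In case (b), $\norm A^2$ is $n/m$ times the largest multiplicity of a sampled row, and each multiplicity is binomial with
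mean at most one. As $\kappa n\le d$, we obtain $\kappa\max\{1,\norm A^2\}\le\theta/2$ for large $C$.

\emph{Step 2: the two-sided norm.} The diagonal of $ABA^\top$ vanishes because $B$ is skew. Let $\mathcal I$ be a uniformly random subset of
$\{1,\dots,m\}$, with coordinate projector $P_{\mathcal I}$. Then
\[
 ABA^\top=4\,\E_{\mathcal I}\bigl[P_{\mathcal I}AV_{\mathcal I}\bigr],\qquad V_{\mathcal I}=BA^\top(I-P_{\mathcal I}).
\]
Fix $\mathcal I$. Condition on the rows outside $\mathcal I$, and in case (b) also on $\omega$. This fixes $V_{\mathcal I}$, and $\norm{V_{\mathcal I}}\le2\eta$ is likely
by Step 1. We claim that $\norm{P_{\mathcal I}AV_{\mathcal I}}\le C_2\eta$ is likely.

In case (a), the $m\times m$ matrix $P_{\mathcal I}AV_{\mathcal I}$ has independent centered rows of sub-Gaussian norm at most $2\eta K/\sqrt m$. The standard net
argument bounds its norm by $C_2\eta$, except with probability $2\mathrm e^{-m}$.

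In case (b), let $b_1,\dots,b_n$ be the rows of $\sqrt{n/m}\,U\diag(\omega)$. Each $\inn{b_i}{Bb_{i'}}$ is a quadratic form in $\omega$ with zero diagonal and
Hilbert--Schmidt norm at most $K^2\sqrt d/m$. By the Hanson--Wright inequality \cite{Vershynin}, it is likely that all these numbers are at most
$C_1\sqrt d\log n/m$ in absolute value. The rows of $P_{\mathcal I}AV_{\mathcal I}$ are then conditionally independent with squared norms at most $C_1^2d\log^2n/m$.
Their second-moment matrices sum to at most $V_{\mathcal I}^\top V_{\mathcal I}\preceq4\eta^2I$. By the matrix Chernoff inequality \cite{Tropp}, it is likely that
$\norm{P_{\mathcal I}AV_{\mathcal I}}^2$ is at most a universal multiple of $\eta^2+C_1^2d\log^3n/m$. For large $C$ this proves the claim.

By Markov's inequality, except with probability $O(n^{-8})$ the claim fails for at most a fraction $n^{-2}$ of the sets $\mathcal I$. For those sets we use
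$\norm{P_{\mathcal I}AV_{\mathcal I}}\le\eta\norm A^2\le\eta n^2$. Hence $\norm{ABA^\top}\le4(C_2+1)\eta$. With $\eta=\theta/(8C_2+8)$, all four norms of $M_j$ are at most
$\theta$. A union bound over $j$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\emph{Strategy.} Comparison with the input $x^*+\sqrt t\,G_0$ reduces the theorem to a lower bound $\norm{Au}\ge\norm u-o(\cdot)$ for one vector $u$ attached
to each equilibrium. Comparison with nearby Gaussian inputs shows that these vectors form a small set, and an independent copy of the matrix then
supplies the lower bound.

\emph{Normalization.} Translate and rescale so that $x^*=0$ and $t=1$, and write $D$ for the resulting denoiser. All independence statements are
conditional on the original $x^*$ and on $v$. Rotate $\R^m$ so that $v$ points along the first axis. The first row of $A$ is then $G_0^\top/\sqrt m$, and
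\[
 \gamma A^\top v=G_0+A^\top v',\qquad\norm{v'}=\bigl\lvert\norm v/\sigma-\sqrt m\bigr\rvert=O_P(1)=o_P(\sqrt d).
\]
Let $A_1$ consist of the other $k=m-1$ rows, and let $A_2$ be an independent copy of $A_1$. We realize them as $A_1=U_1\bar A$ and $A_2=U_2\bar A$. Here
$\bar A$ is a $2k\times n$ matrix with independent $\mathcal N(0,1/m)$ entries, $U_1$ and $U_2$ are the upper and lower halves of a Haar orthogonal matrix $U$,
and $G_0$, $\bar A$, $U$ are independent. Let $\hat A$ be $\bar A$ with the row $G_0^\top/\sqrt m$ placed on top. Then $\norm A^2\le\norm{\hat A}^2=O_P(n/m)$. Since
$\kappa n\le d$,
\begin{equation}\label{eq:kappa}
 \kappa\,(1+\norm{\hat A}^2)=o_P(1).
\end{equation}
By Lemma~\ref{lem:dim}(i), every standard Gaussian vector $g$ satisfies
\begin{equation}\label{eq:typical}
 \norm{D(g)}=O_P(\sqrt d),\qquad\inn g{D(g)}=O_P(d).
\end{equation}
If $e=\tau D(z)$ with $\tau\in[0,1]$, then \eqref{eq:defect} gives, for all $g$,
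\begin{equation}\label{eq:compare}
 \inn{e-\tau D(g)}{z-g}\ge-\kappa\norm{z-g}^2 .
\end{equation}

Let $\mathcal E$ be the set of pairs $(\tau,e)$ with $\tau\in[0,1]$, $\norm e\le\bar\rho$ and
\[
 e=\tau D(z),\qquad z=G_0+e+A^\top(v'-\gamma Ae).
\]
It is compact and contains $(0,0)$, and its pairs with $\tau=1$ are the equilibria of the theorem. For any pair $(\tau,e)$ put
\[
 u=e-\tfrac\tau2\varepsilon_0,\qquad\nu=\norm e+\sqrt d .
\]

\emph{Step 1: comparison with $G_0$.} The vector $\varepsilon_0=D(G_0)$ is independent of $A_1$. By \eqref{eq:typical},
\[
 \norm{A\varepsilon_0}^2=\inn{G_0}{\varepsilon_0}^2/m+\norm{A_1\varepsilon_0}^2=\norm{\varepsilon_0}^2+o_P(d).
\]
We have $\inn{e-\tau\varepsilon_0}e=\norm u^2-\frac{\tau^2}4\norm{\varepsilon_0}^2$, and the same identity holds after applying $A$. Thus \eqref{eq:compare} with $g=G_0$,
together with \eqref{eq:kappa}, gives uniformly on $\mathcal E$
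\begin{equation}\label{eq:step1}
 \gamma\norm{Au}^2-\norm u^2\le(\gamma-1)\tfrac{\tau^2}4\norm{\varepsilon_0}^2+o_P(1)\bigl(\nu^2+\norm{Ae}^2\bigr).
\end{equation}
In particular, $\norm{Au}$ and $\norm{Ae}$ are $O_P(1)\,\nu$ uniformly on $\mathcal E$.

\emph{Step 2: a set of small width.} Fix $\Gamma>0$. Let $\mathcal E_\Gamma$ be the set of pairs with $\tau\in[0,1]$ and $\norm e\le\bar\rho$ such that, for some
$\lambda\in\R^{2k+1}$,
\[
 e=\tau D(z),\qquad z=G_0+e+\hat A^\top\lambda,\qquad\max\{\norm\lambda,\norm{\hat Ae},\norm{\hat Au}\}\le\Gamma\nu .
\]
Put $S=\{\bar Au/\nu:(\tau,e)\in\mathcal E_\Gamma\}$. This set contains $0$, lies in the ball of radius $\Gamma$ in $\R^{2k}$, and does not depend on $U$. We show that
$\gw(S)=o_P(\sqrt m)$.

Let $\xi$ be uniform on the sphere of radius $\sqrt m$ in $\R^{2k}$, independent of everything else. Put $\phi=(\bar\rho/\sqrt m)^{1/2}$, which tends to zero, and
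\[
 \hat\xi=(\sqrt m\cos\phi,\ \xi\sin\phi),\qquad g=\hat A^\top\hat\xi=G_0\cos\phi+\bar A^\top\xi\,\sin\phi .
\]
Given $\xi$, the vector $g$ is standard Gaussian and independent of $(I-\hat\xi\hat\xi^\top/m)\hat A$. Hence \eqref{eq:typical} gives
\[
 \norm{\hat AD(g)}^2=\inn g{D(g)}^2/m+O_P(1)\norm{D(g)}^2=O_P(d).
\]
Likewise $G_0=g\cos\phi+g'\sin\phi$ with $g'$ standard Gaussian and independent of $g$, so $\inn{g-G_0}{D(g)}=O_P(d)$. On $\mathcal E_\Gamma$, \eqref{eq:kappa} gives
$\kappa\norm{z-g}^2=O_P(\kappa n)+o_P(1)\nu^2$. Rearranging \eqref{eq:compare}, we obtain uniformly on $\mathcal E_\Gamma$
\[
 \inn e{g-G_0}\le\tau\inn{D(g)}{g-G_0}+\inn{e-\tau D(g)}{e+\hat A^\top\lambda}+\kappa\norm{z-g}^2=O_P(1)\,\nu^2 .
\]
The left side equals $\inn\xi{\bar Ae}\sin\phi-\inn{G_0}e(1-\cos\phi)$, and $\abs{\inn{G_0}e}\le\Gamma\sqrt m\,\nu$. Since $\nu\le2\bar\rho=2\phi^2\sqrt m$ eventually,
\[
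 \sup_{\mathcal E_\Gamma}\frac{\inn\xi{\bar Ae}}\nu\le O_P\Bigl(\frac{\bar\rho}{\sin\phi}\Bigr)+\Gamma\sqrt m\,\tan\frac\phi2=o_P(\sqrt m).
\]
Also $\inn\xi{\bar A\varepsilon_0}=O_P(\sqrt d)$ by independence. Therefore $h_S(\xi)=o_P(\sqrt m)$. The function $h_S$ is $\Gamma$-Lipschitz, so by concentration on the
sphere $h_S(\xi)$ is within $O_P(1)$ of its mean over $\xi$. That mean is comparable to $\gw(S)$, which proves the claim.

\emph{Step 3: the two halves agree on $S$.} Fix $\beta>0$. By (T1), $S$ has a $\beta$-net with $\exp(o_P(m))$ points. For fixed $s\in S$, the vector $Us$ is uniform
on a sphere, and $\norm{U_1s}-\norm{U_2s}$ has mean zero. It exceeds $\beta$ in absolute value with probability at most $2\exp(-cm\beta^2/\Gamma^2)$. This difference is a
$2$-Lipschitz function of $s$. A union bound over the net, for arbitrary $\beta$, gives
\begin{equation}\label{eq:halves}
 \sup_{s\in S}\bigl\lvert\norm{U_1s}-\norm{U_2s}\bigr\rvert=o_P(1).
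\end{equation}

\emph{Step 4: conclusion.} Choose, measurably in $A$, a pair in $\mathcal E$ that maximizes $(\norm u-\norm{Au})/\nu$. This pair is independent of $A_2$, so
\[
 \norm{A_2u}=\norm u+o_P(1)\,\nu,\qquad\norm{A_2e}=O_P(1)\,\nu .
\]
We have $\norm{\hat Ax}^2=\norm{Ax}^2+\norm{A_2x}^2$ for all $x$. Moreover $A^\top(v'-\gamma Ae)=\hat A^\top\lambda$ for some $\lambda$ of norm $\norm{v'-\gamma Ae}$. By Step 1, the
chosen pair therefore lies in $\mathcal E_\Gamma$ with probability arbitrarily close to one, if $\Gamma$ is large. In that case \eqref{eq:halves} gives
\[
 \norm{Au}\ge\norm{A_1u}\ge\norm{A_2u}-o_P(1)\,\nu=\norm u-o_P(1)\,\nu .
\]
By the choice of the pair, $\norm{Au}\ge\norm u-o_P(1)\,\nu$ holds uniformly on $\mathcal E$. Inserting this into \eqref{eq:step1} and dividing by $\gamma-1$ gives
$\norm u\le\frac\tau2\norm{\varepsilon_0}+o_P(1)\,\nu$. Hence $\norm e\le\norm{\varepsilon_0}+o_P(1)(\norm e+\sqrt d)$, that is,
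\[
 \sup_{\mathcal E}\norm e\le\norm{\varepsilon_0}+o_P(\sqrt d).
\]
The right side is $o_P(\bar\rho)$. With probability tending to one, no pair in $\mathcal E$ has $\norm e=\bar\rho$, and (T4) provides an equilibrium. \qed

{\footnotesize\raggedright
}

\end{document}
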